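\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\theoremname}{}
\newtheorem*{namedtheorem}{\theoremname}
\newenvironment{named}[1]{\renewcommand{\theoremname}{#1}\begin{namedtheorem}}{\end{namedtheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathop{\mathbf{Pr}}}
\newcommand{\Ex}{\mathop{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bxi}{\boldsymbol{\xi}}
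\newcommand{\PO}{\mathbf{PO}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\cov}{\mathrm{cover}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\Sm}{\mathrm{Sm}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Witness}{\mathtt{Witness}}

\begin{document}

\title{Pareto Optimal Solutions When the Objectives\\ Share Their Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothed analysis explains why Pareto sets are small when each perturbed objective is linear in its own independent noise. Often, though, the objectives are all computed from the \emph{same} noisy data, and then the Pareto set can be exponentially large. We identify the reason. Let $d$ objectives be functions of $n$ independent, bounded random numbers with bounded densities, and allow one further objective that is fixed but arbitrary. We assume only that the functions are bounded and have bounded, Lipschitz derivatives. Call a set of solutions \emph{rigid} if some convex combination of the $d$ objectives has nearly the same gradient, with respect to the data, for all of them. We show that the Pareto set is covered by $\Lambda^{O(d^2)}$ rigid sets in expectation, where $\Lambda$ is polynomial in $n$, $d$ and the numerical parameters. The number of solutions plays no role.

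For noise that enters linearly, on top of adversarial objective values, this gives a necessary and sufficient condition for the smoothed number of Pareto optima to be polynomial at fixed~$d$. It also gives polynomial bounds for tours, paths and matchings on one perturbed planar point set, and for schedules with perturbed processing times, when the weights are positive and polynomially related. Finally, we show that an exponent of order $d^2$ is necessary in this generality.
\end{abstract}

\newpage

\section{Introduction}

We ask which kinds of noise make the Pareto set of a multiobjective optimization problem small.

\subsection{Pareto optima and smoothed analysis}

When solutions are judged by several criteria, the ones worth considering are the \emph{Pareto optima}: those which no other solution matches or beats in every criterion. Many algorithms list them, either as the final answer or as the states of a dynamic program. There can be exponentially many, yet in applications their number tends to be moderate. See R\"oglin's survey~\cite{Rog20} for the algorithms and for the history sketched below.

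The standard explanation uses the smoothed analysis of Spielman and Teng~\cite{ST04}. An adversary picks a set of solutions in $\{0,1\}^n$, one arbitrary objective, and $d$ linear objectives. Each of the $dn$ coefficients is then perturbed independently, so that its density is at most~$\phi$. For fixed $d$, the expected number of Pareto optima is polynomial in $n$ and~$\phi$.

\subsection{Shared noise}

The case for smoothed analysis is that inputs come from imprecise measurements. But one does not usually take a separate measurement for each coefficient. The length, duration and fuel cost of a delivery route are all computed from the same locations, and nonlinearly at that. The costs of a schedule to several customers are all computed from the same processing times. If we perturb what is measured, then the objectives share their noise.

Shared noise can be useless. Let $\bxi$ be uniform on $[0,1]^n$, and give $x \in \{0,1\}^n$ the two objectives $\bxi \cdot x$ and $-\bxi \cdot x$. Each objective is as random as one could wish, and still all $2^n$ solutions are Pareto optimal. The cause is easy to see here: the noise cancels in the sum of the objectives. One might expect many subtler ways to fail. After all, maximizing weighted sums finds only the Pareto optima on the boundary of the convex hull, and these can be a small minority. Our main theorem says that, up to polynomial factors, first-order cancellation in a weighted sum is the only way to fail.

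\subsection{Previous work}

Beier and V\"ocking~\cite{BV04} gave the first polynomial bound, for $d = 1$. Beier, R\"oglin and V\"ocking~\cite{BRV07} sharpened it to $O(n^2\phi)$. R\"oglin and Teng~\cite{RT09} handled every fixed~$d$, with an exponent of $d^{\Theta(d)}$. Our starting point is the paper of Moitra and O'Donnell~\cite{MO12}, who proved the bound $O_d(n^{2d}\phi^{d(d+1)/2})$ by attaching a short ``testimony'' to each Pareto optimum.

The most general results we know of are due to Brunsch and R\"oglin~\cite{BR15}. For solutions in $\{0,\dots,K\}^n$ they obtain $K^{2(d+1)^2} \cdot O_d(n^{2d}\phi^{d(d+1)})$, and the power of $\phi$ drops to $\phi^d$ for quasiconcave densities. They also bound higher moments, allow coefficients to be fixed at zero, and treat objectives that are polynomials in the \emph{solution}. Brunsch, Goyal, Rademacher and R\"oglin~\cite{BGRR14} give lower bounds with exponent linear in~$d$. In all of these upper bounds, each perturbed objective is a linear function of random coefficients which no other objective uses.

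For a single linear objective, the analogous question concerns the gap between the best and second-best solutions. It is answered by the isolation lemma~\cite{MVV87} and its continuous versions~\cite{BV06}. Friedlander~\cite{Fri26} recently gave such a bound that also covers Gaussian costs with any nonsingular covariance. Perturbing points rather than edge lengths is standard in the smoothed analysis of local search~\cite{ERV14}, but we know of no bound on Pareto sets in that model.

\subsection{Our contribution}

We let all $d$ objectives be arbitrary functions of the same random data, subject to bounds on their values and derivatives and a Lipschitz condition on the derivatives. The solutions form an arbitrary finite set. We prove that, for fixed $d$, the Pareto set is a union of polynomially many \emph{rigid} sets in expectation. These are sets within which the noise nearly cancels, to first order, in some weighted sum. To bound a Pareto set, then, it is enough to compare gradients. We carry this out for scheduling and for Euclidean problems of bounded degree.

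Two lower bounds complete the picture. First, when the noise enters linearly and the adversary chooses the unperturbed values, rigid sets really do produce Pareto optima. This yields a characterization of the linear noise models with polynomial Pareto sets. Second, the exponent in our bound is $O(d^2)$, and we show that this order cannot be improved, even when every rigid set is a singleton.

\section{Our result and approach}

\subsection{Problem definitions}

\paragraph{Notation.} Superscripts index objectives, and boldface marks random variables. For a vector or matrix, $\|\cdot\|$ is the largest absolute value of an entry. Inequalities between vectors, or between a vector and a number, are entrywise. The constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

\paragraph{Data and objectives.} The \emph{data} $\bxi = (\bxi_1,\dots,\bxi_n)$ are independent random variables in $[-1,1]$, each with density at most $\phi$, where $\phi \geq 1$. Let $\calS$ be a finite set of \emph{solutions}. Each $x \in \calS$ has a differentiable map $F_x \colon [-1,1]^n \to \R^d$, and its first $d$ objectives are the entries of $F_x(\bxi)$. Write $M_x(\xi)$ for the $d \times n$ Jacobian matrix of~$F_x$. We call the instance \emph{$L$-regular}, where $L \geq 1$, if for all $x$, $\xi$ and $\xi'$,
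\[
\|F_x(\xi)\| \leq L, \qquad \|M_x(\xi)\| \leq L, \qquad \|M_x(\xi) - M_x(\xi')\| \leq L \|\xi - \xi'\|_1 .
\]
As in~\cite{MO12} there is one more objective, $\last(x)$, whose values are arbitrary distinct numbers fixed before the data are drawn.

\paragraph{Pareto optima.} All objectives are maximized. A solution $y \neq x$ \emph{dominates} $x$ at $\xi$ if $F_y(\xi) \geq F_x(\xi)$ and $\last(y) \geq \last(x)$. A solution is \emph{Pareto optimal} if none dominates it. We write $\PO$ for the set of Pareto optima at~$\bxi$.

\paragraph{Rigid sets.} Let $U$ be the set of row vectors $u \in \R^d$ with nonnegative entries summing to~$1$. The weighted sum $uF_x$ has gradient $uM_x$.

\begin{definition}
A set $\calP \subseteq \calS$ is \emph{$\delta$-rigid at $\xi$} if there is a $u \in U$ such that
\[
\|uM_x(\xi) - uM_y(\xi)\| \leq \delta \qquad \text{for all } x,y \in \calP.
\]
Let $\bD_\delta$ be the size of the largest set that is $\delta$-rigid at $\bxi$. Let $\bN_\delta$ be the least number of such sets needed to cover~$\PO$.
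\end{definition}

\subsection{Our result}

\begin{named}{Main Theorem}
For every $L$-regular instance, every $0 < \delta \leq 1$ and every integer $c \geq 1$,
\[
\Ex\bigl[\bN_\delta^{\,c}\bigr]^{1/c} \leq (2cdn\phi L/\delta)^{O(cd^2)} .
\]
In particular, if $\bD_\delta \leq D$ almost surely, then $\Ex\bigl[|\PO|\bigr] \leq D \cdot (2dn\phi L/\delta)^{O(d^2)}$.
\end{named}

The second statement follows from the first because $|\PO| \leq \bN_\delta \bD_\delta$.

\paragraph{A characterization.} An instance is \emph{affine} if $F_x(\xi) = o_x + M_x \xi$ for fixed \emph{offsets} $o_x \in \R^d$ and fixed matrices~$M_x$. We call $M = (M_x)_{x \in \calS}$ the \emph{noise pattern}. In this case $\bD_\delta$ is a number $D_\delta$ determined by the pattern. For a pattern with entries in $[-K,K]$, where $K \geq 1$, define its \emph{smoothed number of Pareto optima} $\Sm(M,\phi)$ to be the supremum of $\Ex[|\PO|]$ over all offsets in $[-K,K]^d$, all last objectives, and all densities bounded by~$\phi$.

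\begin{theorem}\label{thm:char}
For every such pattern and every $0 < \delta \leq 1$,
\[
\min\bigl\{D_\delta,\ \lfloor 1/(2n\delta) \rfloor\bigr\} \ \leq\ \Sm(M,\phi) \ \leq\ D_\delta \cdot (2dn\phi K/\delta)^{O(d^2)} .
\]
If the entries of the pattern are integers, then also
\[
D_0 \ \leq\ \Sm(M,\phi) \ \leq\ D_0 \cdot (2dn\phi)^{O(d^2)} (2dK)^{O(d^3)} .
\]
Consequently, for fixed $d$ and $K \leq \poly(n)$, a family of patterns (integer or not) has $\Sm(M,\phi) \leq \poly(n,\phi)$ if and only if $D_\delta \leq \poly(n)$ for some $\delta \geq 1/\poly(n)$.
\end{theorem}

For example, let $\calS = \{0,1\}^n$, and suppose that item $j$ has a noisy size $\bxi_j$ and contributes $\bxi_j a_j$ to the objectives, where $a_j \in \Z^d$. Then $D_0 = 2^w$, where $w$ is the largest number of the $a_j$ that are orthogonal to a single $u \in U$. So for fixed $d$, the smoothed number of Pareto optima is $2^w$ up to a factor polynomial in $n$, $\phi$ and~$K$.

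\paragraph{The exponent.} The next result shows that $O(d^2)$ in the Main Theorem cannot be replaced by~$o(d^2)$.

\begin{theorem}\label{thm:lower}
For every $d \geq 4$ there is an $n$ such that the following holds for infinitely many~$K$. There is an affine instance with an integer pattern, with all entries and offsets in $[-K,K]$ and with data uniform on $[0,1]^n$, for which $D_{1/2} = 1$ and
\[
\Ex\bigl[|\PO|\bigr] \geq \Omega_d\Bigl(K^{\lfloor (d-2)^2/4 \rfloor/3}\Bigr).
\]
\end{theorem}

\paragraph{Applications.} In both corollaries the $d$ costs are minimized, and the last objective is still arbitrary.

\begin{corollary}\label{cor:sched}
Let $n$ jobs have independent processing times in $[0,1]$ with densities at most~$\phi$. Let $\calS$ be any set of orders in which to run them on one machine. Let the $i$'th cost be $\sum_j w^i_j C_j$, where $C_j$ is the completion time of job $j$ and the weights $w^i_j \in [1,K]$ are fixed. Then $\Ex[|\PO|] \leq (2dn\phi K)^{O(d^2)}$.
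\end{corollary}

\begin{corollary}\label{cor:euclid}
Let $n$ points in $[-1,1]^2$ have independent coordinates with densities at most~$\phi$. Let $\calS$ be any fixed family of graphs on $[n]$ of maximum degree at most~$\Delta$. Let the $i$'th cost of a graph $x$ be $\sum_{e \in x} w^i_e |e|$, where $|e|$ is the Euclidean length of $e$ and the rates $w^i_e \in [1,K]$ are fixed. Then $\Ex[|\PO|] \leq (2dn\phi K)^{O(\Delta^2 d^2)}$.
\end{corollary}

Tours, paths and matchings all have $\Delta \leq 2$.

The generality has a price. In the model of~\cite{MO12} the data are the $dn$ coefficients and $D_{1/(2d)} = 1$, so we recover a polynomial bound, but not the exponent~$2d$. Nor do we recover the theorem of~\cite{BR15} on coefficients fixed at zero. Such patterns can have large rigid sets, and that theorem relies on there being no offsets.

\subsection{Our approach}

This subsection is informal, and the proofs do not depend on it.

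\paragraph{What breaks.} Moitra and O'Donnell hide a few coefficients and reveal the rest. Solutions that agree on the corresponding variables respond identically to the hidden coefficients, so they can be compared without knowing them. This lets one reconstruct a Pareto optimum before its position is determined. We cannot do the same. It may be that no two solutions respond identically to any datum. Moreover, changing a datum may move a solution sideways, up in one objective and down in another, so that it enters and leaves the Pareto set many times.

\paragraph{Crowded boxes.} We therefore make no attempt to identify a solution. Instead, in the spirit of R\"oglin and Teng~\cite{RT09}, we show that a small box in objective space is very unlikely to hold many essentially different Pareto optima.

\paragraph{Two solutions.} Suppose that no weighted sum has nearly the same gradient at $x$ and~$y$. By the minimax theorem, there is a direction $h$ in data space along which $y$ gains on $x$ in \emph{every} one of the $d$ objectives. Move the data along $h$, and move the box at a velocity between those of $x$ and~$y$. Seen from the box, solutions resembling $y$ rise and solutions resembling $x$ sink.

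Could the box contain both a rising and a sinking Pareto optimum at each of two well-separated times? The early riser would be above the box at the later time, and the late sinker would be above the box at the earlier time. Whichever of the four solutions is worst in the last objective would then be dominated. So the event is confined to a short interval of time, however many solutions there are.

\paragraph{Many solutions.} To afford a union bound over the boxes we need this gain about $d$ times over. We find $k$ solutions, $k$ directions and $k$ velocities such that the $i$'th solution rises along the $i$'th direction and nearly keeps pace with the box along the earlier ones. This triangular arrangement is modeled on the diagonalization matrices of~\cite{MO12}, and we keep their terms ``witness'' and ``testimony''. A testimony consists of only $O(dk)$ numbers.

\paragraph{Precision.} A triangular $k \times k$ matrix can have a condition number exponential in~$k$. To invert ours, we would need to record each number with $k$ times as many digits, and the final exponent would be of order~$d^3$. We avoid inverting it. Instead we prove a modest saving in volume at one scale and repeat it at all scales, an idea we take from Guth's proof of the multilinear Kakeya inequality~\cite{Gut15}. This loses about half of the $k$ gains, which we make up for by doubling~$k$.

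\section{Outline of the proof}\label{sec:outline}

In this section we reduce the Main Theorem to two lemmas. Fix the instance, $\delta$ and~$c$. Until the end of Section~\ref{sec:thin}, ``rigid'' means $\delta$-rigid. Set
\[
\Lambda = \frac{2cdn\phi L}{\delta}, \qquad k = 8cd, \qquad A = \Bigl\lceil \frac{32L}{\delta} \Bigr\rceil, \qquad q = (12kA^2)^2, \qquad \gamma = \frac{\delta}{32kq}.
\]
Note that $\Lambda \geq 2$, and that $k$, $A$, $q$ and $1/\gamma$ are all at most $\Lambda^{O(1)}$. Note also that
\begin{equation}\label{eqn:gamma}
\gamma \leq \delta/40 \qquad\text{and}\qquad 2L(d+1)\gamma \leq \delta/8 .
\end{equation}
When $\xi$ is understood, $\cov(\calP)$ is the least number of sets, rigid at $\xi$, that cover~$\calP$. This quantity is monotone and subadditive in~$\calP$. Since $\calS$ is finite, $U$ is compact, and $F_x$ and $M_x$ are continuous, all the events below are measurable.

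\subsection{Testimonies}

Our \emph{directions} and \emph{velocities} come from the finite sets
\begin{align*}
\calH &= \{h \in (\gamma\Z)^n : \|h\|_1 \leq 1 \text{ and $h$ has at most $d+1$ nonzero entries}\},\\
\calV &= \{v \in (\gamma\Z)^d : \|v\| \leq L\}.
\end{align*}
The number of pairs $(h,v)$ is
\[
m = |\calH| \cdot |\calV| \leq (3n/\gamma)^{d+1}(3L/\gamma)^d \leq \Lambda^{O(d)}.
\]

\begin{definition}
A \emph{testimony} is a list $T = ((h_1,v_1),\dots,(h_k,v_k))$ of pairs from $\calH \times \calV$. A solution $y$ \emph{plays role $i$} in $T$ at $\xi$ if
\[
M_y(\xi)h_i - v_i \geq \delta/10 \qquad\text{and}\qquad \|M_y(\xi)h_j - v_j\| \leq \gamma \ \text{ for all } j < i .
\]
\end{definition}

There are $m^k$ testimonies. Our first lemma involves neither probability nor Pareto optimality.

\begin{named}{Witness Lemma}
There is a number $W \leq \Lambda^{O(dk)}$ such that the following holds at every~$\xi$. If $\calP \subseteq \calS$ has $\cov(\calP) > W$, then there is a testimony in which each of the $k$ roles is played by a member of~$\calP$.
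\end{named}

\subsection{The crowding event}

For a testimony $T$ and $0 < \eps \leq 1$, let $\calE(T,\eps)$ be the set of pairs $(\xi,b) \in [-1,1]^n \times \R^d$ with the following property: for each $i \in [k]$ there is a solution $y_i$ that is Pareto optimal at $\xi$, plays role $i$ in $T$ at $\xi$, and satisfies $\|F_{y_i}(\xi) - b\| \leq \eps$.

\begin{named}{Crowding Lemma}
For every testimony $T$ and every $0 < \eps \leq 1$,
\[
\Ex\bigl[\vol\{b : (\bxi,b) \in \calE(T,\eps)\}\bigr] \leq \Lambda^{O(dk)} \, \eps^{k/2-1}.
\]
\end{named}

\subsection{Proof of the Main Theorem}

Let $0 < \eps \leq 1$, and tile $\R^d$ by half-open boxes of side~$\eps$. At most $(4L/\eps)^d$ of them meet $[-L,L]^d$. Suppose that $\bN_\delta > W(4L/\eps)^d$. By subadditivity there is a box for which the set $\calP$ of Pareto optima $x$ with $F_x(\bxi)$ in the box has $\cov(\calP) > W$. The Witness Lemma then gives a testimony $T$ such that $(\bxi,b) \in \calE(T,\eps)$ for every $b$ in the box. These $b$ have volume~$\eps^d$. By the Crowding Lemma, Markov's inequality and a union bound over~$T$,
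\[
\Pr\bigl[\bN_\delta > W(4L/\eps)^d\bigr] \leq m^k \cdot \Lambda^{O(dk)} \, \eps^{k/2-1-d}.
\]
Since $k = 8cd$, we have $k/2 - 1 - d \geq 2cd$. So the right side is at most $(\Lambda^{Cd}\eps)^{2cd}$ for an absolute constant $C \geq 1$.

Let $N_0 = W(4L\Lambda^{Cd})^d$, which is at most $\Lambda^{O(cd^2)}$. For $\lambda \geq 1$, the choice $\eps = \Lambda^{-Cd}\lambda^{-1/(cd)}$ gives
\[
\Pr\bigl[(\bN_\delta/N_0)^c > \lambda\bigr] \leq \lambda^{-2}.
\]
Integrating over $\lambda$, we get $\Ex[\bN_\delta^{\,c}] \leq 2N_0^c$, as required. \qed

\section{The Witness Lemma}

Throughout this section $\xi$ is fixed, and we write $M_x$ for $M_x(\xi)$. Say that $x$ is \emph{tied} to $y$ if $\|u(M_x - M_y)\| \leq \delta/4$ for some $u \in U$. Let $R = (1 + 8dL/\delta)^d$, which is at most $\Lambda^{O(d)}$.

\begin{proposition}\label{prop:tied}
For each $y$, the solutions tied to $y$ can be covered by at most $R$ rigid sets.
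\end{proposition}
\begin{proof}
Lay a grid of side $\delta/(8dL)$ over $[0,1]^d$, and choose one point of $U$ from each cell that meets~$U$. We get at most $R$ points, and every $u \in U$ is within $\ell_1$-distance $\delta/(8L)$ of one of them. As $\|M_x - M_y\| \leq 2L$, every $x$ tied to $y$ satisfies $\|u'(M_x - M_y)\| \leq \delta/2$ for some chosen point~$u'$. For a fixed $u'$, the solutions satisfying this inequality form a rigid set.
\end{proof}

\begin{proposition}\label{prop:direction}
If $x$ is not tied to $y$, then $(M_y - M_x)h \geq \delta/8$ for some $h \in \calH$.
\end{proposition}
\begin{proof}
Let $G = M_y - M_x$. By von Neumann's minimax theorem,
\[
\max_{\|h\|_1 \leq 1}\ \min_{u \in U}\ uGh \ =\ \min_{u \in U} \|uG\| \ >\ \delta/4 .
\]
So $Gh \geq \delta/4$ for some $h$ with $\|h\|_1 \leq 1$. The point $Gh \in \R^d$ lies in the convex hull of the columns of $G$ and their negatives. By Carath\'eodory's theorem it is a convex combination of at most $d+1$ of them, so we may assume that $h$ has at most $d+1$ nonzero entries. Round these toward zero to multiples of~$\gamma$. The result lies in $\calH$, and by~\eqref{eqn:gamma} each entry of $Gh$ changes by at most $2L(d+1)\gamma \leq \delta/8$.
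\end{proof}

The testimony is found by the following procedure.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
$\Witness(\calP)$:
\begin{enumerate}\itemsep 0pt
\item Set $\calP_1 = \calP$.
\item For $i = 1,\dots,k$:
\begin{enumerate}\itemsep 0pt
\item Pick any $y_i \in \calP_i$.
\item Give each $x \in \calP_i$ that is not tied to $y_i$ a label $(h,v) \in \calH \times \calV$. Here $h$ satisfies $(M_{y_i} - M_x)h \geq \delta/8$, and $v$ is $M_x h$ rounded toward zero to $(\gamma\Z)^d$.
\item Group these solutions by label. Let $\calP_{i+1}$ be a group that maximizes $\cov(\cdot)$, and let $(h_i,v_i)$ be its label.
\end{enumerate}
\item Output $T = ((h_1,v_1),\dots,(h_k,v_k))$ and $y_1,\dots,y_k$.
\end{enumerate}}}
\medskip

\begin{proof}[Proof of the Witness Lemma]
Let $W = R(2m)^k$, and suppose $\cov(\calP) > W$. The labels exist by Proposition~\ref{prop:direction} and the bound $\|M_x h\| \leq L$. By Proposition~\ref{prop:tied} and subadditivity,
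\[
\cov(\calP_{i+1}) \geq \frac{\cov(\calP_i) - R}{m}.
\]
Induction now gives $\cov(\calP_i) > R(2m)^{k+1-i}$ for all $i \leq k+1$. In particular, no $\calP_i$ is empty and the procedure runs to the end.

We check that $y_i$ plays role~$i$. For $j < i$ we have $y_i \in \calP_{j+1}$. So $y_i$ received the label $(h_j,v_j)$ in round $j$, and $\|M_{y_i}h_j - v_j\| \leq \gamma$. Next, take any $x \in \calP_{i+1}$. By~\eqref{eqn:gamma},
\[
M_{y_i}h_i - v_i = (M_{y_i} - M_x)h_i + (M_x h_i - v_i) \geq \delta/8 - \gamma \geq \delta/10. \qedhere
\]
\end{proof}

\section{The Crowding Lemma}

We will slice $\calE(T,\eps)$ along the $k$ motions named in~$T$. Pareto optimality forces a system of inequalities on each slice, and the next lemma turns that system into a bound on volume. It is proved in Section~\ref{sec:thin}.

\begin{named}{Thinness Lemma}
Let $k \geq 2$ and $A \geq 1$ be integers, let $q = (12kA^2)^2$, and let $\eta > 0$. Let $E \subseteq [0,1]^k$ be measurable, and let $\tau \colon E \to \R$ be any function. Suppose that for all $t,t' \in E$ with $\tau(t) \leq \tau(t')$, and all $i \in [k]$,
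\begin{equation}\label{eqn:thin}
t_i - t'_i \ \leq\ A\sum_{j > i}|t_j - t'_j| \ +\ \frac{1}{kq}\sum_{j < i}|t_j - t'_j| \ +\ \eta .
\end{equation}
Then $\vol(E) \leq (q\eta)^{k/2-1}$.
\end{named}

\begin{proof}[Proof of the Crowding Lemma]
Let $J \subseteq [n]$ be the union of the supports of $h_1,\dots,h_k$, so that $|J| \leq (d+1)k$. Fix the data outside~$J$. Let
\[
\calE' \subseteq [-1,1]^J \times [-2L,2L]^d
\]
be the corresponding section of $\calE(T,\eps)$. The data in $J$ have joint density at most $\phi^{|J|}$, so it suffices to bound $\phi^{|J|}\vol(\calE')$.

Let $s = \gamma/(kL)$. For $z \in \R^J \times \R^d$ define the slice
\[
E_z = \Bigl\{t \in [0,1]^k \ :\ z + s\sum_{j=1}^k t_j\,(h_j,v_j) \in \calE'\Bigr\}.
\]
For each fixed $t$, the set of $z$ with $t \in E_z$ is a translate of~$\calE'$. Hence $\vol(\calE') = \int \vol(E_z)\,dz$ by Fubini's theorem. (This does not need the vectors $(h_j,v_j)$ to be linearly independent.) Since $ks \leq 1$, the slice is empty unless $z \in [-2,2]^J \times [-3L,3L]^d$. Therefore
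\begin{equation}\label{eqn:slices}
\phi^{|J|}\vol(\calE') \leq (4\phi)^{|J|}(6L)^d \cdot \sup_z \vol(E_z) \leq \Lambda^{O(dk)} \cdot \sup_z \vol(E_z).
\end{equation}

Now fix~$z$. For each $t \in E_z$, choose solutions $y_1(t),\dots,y_k(t)$ as in the definition of $\calE(T,\eps)$, and put
\[
\tau(t) = \min_{i \in [k]} \last(y_i(t)).
\]

\begin{claim}\label{claim:compare}
The set $E_z$ and the function $\tau$ satisfy~\eqref{eqn:thin} with $\eta = 32\eps/(\delta s)$.
\end{claim}

Given the claim, the Thinness Lemma shows that $\vol(E_z) \leq \Lambda^{O(k)}\eps^{k/2-1}$, and~\eqref{eqn:slices} finishes the proof.

To prove the claim, let $t,t' \in E_z$ have $\tau(t) \leq \tau(t')$. Let $(\xi,b)$ and $(\xi',b')$ be the points of $\calE(T,\eps)$ that they describe, so that
\[
\xi - \xi' = s\sum_j (t_j - t'_j)h_j, \qquad b - b' = s\sum_j (t_j - t'_j)v_j .
\]
Fix~$i$. We may assume $t_i > t'_i$, since otherwise~\eqref{eqn:thin} is trivial.

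Let $x$ be the solution among $y_1(t),\dots,y_k(t)$ with $\last(x) = \tau(t)$, and let $y = y_i(t')$. Then $\last(y) \geq \tau(t') \geq \last(x)$. Because $x$ is Pareto optimal at $\xi$, there is an objective $\ell \in [d]$ with $F^\ell_y(\xi) \leq F^\ell_x(\xi)$. (If $y = x$, any $\ell$ will do.) Thus $F^\ell_y(\xi) - b^\ell \leq \eps$. On the other hand, $F^\ell_y(\xi') - (b')^\ell \geq -\eps$. Let $\overline{M}$ be the average of $M_y$ over the segment from $\xi'$ to~$\xi$, so that $F_y(\xi) - F_y(\xi') = \overline{M}(\xi - \xi')$. Subtracting the two inequalities gives
\begin{equation}\label{eqn:subtract}
\sum_{j=1}^k (t_j - t'_j)\,\alpha_j \leq \frac{2\eps}{s}, \qquad \text{where } \alpha_j = (\overline{M}h_j - v_j)^\ell .
\end{equation}

We have $\|\xi - \xi'\|_1 \leq ks = \gamma/L$, so regularity gives $\|\overline{M} - M_y(\xi')\| \leq \gamma$. Recall that $y$ plays role $i$ at $\xi'$ and that $\|h_j\|_1 \leq 1$. It follows that
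\[
|\alpha_j| \leq 2\gamma \ \text{ for } j < i, \qquad \alpha_i \geq \frac{\delta}{10} - \gamma \geq \frac{\delta}{16}, \qquad |\alpha_j| \leq 2L \ \text{ for } j > i.
\]
Substituting into~\eqref{eqn:subtract},
\[
\frac{\delta}{16}(t_i - t'_i) \leq 2L\sum_{j>i}|t_j - t'_j| + 2\gamma\sum_{j<i}|t_j - t'_j| + \frac{2\eps}{s}.
\]
This implies~\eqref{eqn:thin}, because $32L/\delta \leq A$ and $32\gamma/\delta = 1/(kq)$.
\end{proof}

\section{The Thinness Lemma}\label{sec:thin}

Without its last two terms, inequality~\eqref{eqn:thin} would confine $E$ to a curve of bounded length. We show that those terms can be rounded away when the scale is refined by a single factor of~$q$.

\begin{claim}\label{claim:onescale}
Divide an axis-parallel cube of side $a \geq q\eta$ into $q^k$ subcubes of side~$a/q$. Then at most $q^{k/2+1}$ of the subcubes meet~$E$.
\end{claim}
\begin{proof}
Index the subcubes by $[q]^k$ in the natural way, and let $Z \subseteq [q]^k$ index those that meet~$E$. For each $z \in Z$ pick a point of $E$ in that subcube, and write $\tau(z)$ for the value of $\tau$ there.

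Apply~\eqref{eqn:thin} to the points picked for $z$ and $z'$, where $\tau(z) \leq \tau(z')$, and measure lengths in units of~$a/q$. Each difference $t_j - t'_j$ is then within $1$ of $z_j - z'_j$. Each of the last two terms of~\eqref{eqn:thin} is at most~$1$. Hence
\[
z_i - z'_i \leq A\sum_{j>i}|z_j - z'_j| + A(k-1) + 3 < A\sum_{j>i}|z_j - z'_j| + 4kA .
\]
Split $Z$ into $(4kA)^k$ classes according to the residues of the coordinates modulo~$4kA$. Within a class all coordinate differences are multiples of $4kA$, so the strict inequality improves to
\begin{equation}\label{eqn:exact}
z_i - z'_i \leq A\sum_{j>i}|z_j - z'_j| .
\end{equation}

Walk through the members of one class in nondecreasing order of~$\tau$. Let $V_i$ be the total distance traveled in coordinate~$i$. By~\eqref{eqn:exact}, the total distance traveled downward in that coordinate is at most $A\sum_{j>i}V_j$. The distance traveled upward exceeds the distance traveled downward by less than~$q$. So
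\[
V_i \leq q + 2A\sum_{j>i}V_j, \qquad\text{and hence}\qquad \sum_{j \geq i}V_j \leq q + 3A\sum_{j>i}V_j .
\]
Solving this recurrence gives $V_1 + \dots + V_k \leq q(3A)^k/2$. Every step of the walk contributes at least $1$ to this sum, so the class has at most $q(3A)^k$ members. Summing over the classes, $|Z| \leq q(12kA^2)^k = q^{k/2+1}$.
\end{proof}

\begin{proof}[Proof of the Thinness Lemma]
We may assume $\eta \leq 1$. Let $r \geq 0$ be the largest integer with $\eta \leq q^{-r}$. Apply Claim~\ref{claim:onescale} to $[0,1]^k$, then to each subcube that meets $E$, and so on, for $r$ rounds. This is allowed, because every cube we divide has side at least $q^{1-r} \geq q\eta$. Each round keeps at most a $q^{-(k/2-1)}$ fraction of the volume. Since $q^{-r} < q\eta$,
\[
\vol(E) \leq q^{-r(k/2-1)} \leq (q\eta)^{k/2-1}. \qedhere
\]
\end{proof}

This completes the proof of the Main Theorem.

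\section{The lower bounds}

\subsection{Rigid sets give Pareto optima}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
An affine instance with entries and offsets in $[-K,K]$ is $(n+1)K$-regular. So the first upper bound follows from the Main Theorem.

For the lower bounds, let $\delta \geq 0$, and let $\{x_1,\dots,x_P\}$ be $\delta$-rigid with weights $u$, where $2n\delta P \leq 1$. Choose the last objective to rank $x_1$ highest, then $x_2,\dots,x_P$, and then all other solutions. Give $x_t$ the offset $(t/P,\dots,t/P)$. For $s < t$ and every~$\xi$,
\[
uF_{x_t}(\xi) - uF_{x_s}(\xi) \geq 1/P - n\delta > 0 ,
\]
so $x_s$ does not dominate~$x_t$. No other solution ranks above $x_t$, so all $P$ solutions are Pareto optimal. Subsets of rigid sets are rigid, and both lower bounds follow.

For the second upper bound, it suffices to show that an integer pattern has $D_\delta = D_0$ when $\delta = \frac12 (2K(d+1))^{-(d+1)}$. Let $\calP$ be nonempty and $\delta$-rigid, and consider the linear program
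\[
\text{minimize } \theta \quad \text{subject to} \quad u \in U, \quad -\theta \leq u(M_x - M_y) \leq \theta \ \text{ for all } x,y \in \calP .
\]
Its value lies in $[0,\delta]$ and is attained at a vertex. That vertex solves a nonsingular system of $d+1$ equations with integer coefficients of size at most~$2K$. By Cramer's rule, the value is a fraction whose denominator is at most $(d+1)!\,(2K)^{d+1} < 1/\delta$. So the value is $0$, and $\calP$ is $0$-rigid.

In the final statement, the ``if'' direction is the first upper bound. For ``only if'', suppose $\Sm(M,1) < P$ for an integer $P \leq \poly(n)$. The first lower bound with $\delta = 1/(2nP)$ gives $D_\delta < P$.
\end{proof}

\subsection{The exponent is quadratic}

We now prove Theorem~\ref{thm:lower}. The idea is to have each solution guess the leading digits of the data. About half of the objectives check the guesses, one digit position each. A solution that guesses correctly can subtract off almost all of the noise, and this leaves room for a very fine grid of Pareto optima in the other objectives.

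The difficulty is that different guesses must have different gradients. We arrange this by using each guessed digit as the coefficient of a further datum. That datum must in turn be guessed, but to lower precision, so the recursion ends.

\paragraph{Data and solutions.} Let $r = \lfloor (d-2)/2 \rfloor$ and $p = d - r$, so that $(p-2)r = \lfloor (d-2)^2/4 \rfloor$. The data are indexed by the nodes of a forest. There are $(p-2)r$ roots, each of height~$p$. A node $a$ of height $\ell(a)$ has children $a(1),\dots,a(\ell(a))$, where $a(j)$ has height~$j-1$. Each tree has $2^p$ nodes, so $n = (p-2)r2^p$.

Let $B \geq n$ be an integer and let $\calS = \{0,\dots,B-1\}^n$. We read the coordinate $x_{a(j)}$ of a solution $x$ as its guess for the $j$'th base-$B$ digit of~$\xi_a$. We read the coordinates at the roots, in groups of $p-2$, as the base-$B$ digits of $r$ integers
\[
g_1(x),\dots,g_r(x) \in \{0,\dots,B^{p-2}-1\}.
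\]

\paragraph{Objectives.} For $0 \leq j \leq \ell(a)$, define the remainder
\[
Z_{a,j}(x) = \xi_a - \sum_{i=1}^{j} x_{a(i)}B^{-i}.
\]
Define a term common to all objectives, and a checking term for each $j \in [p]$:
\[
H_x = \sum_a x_a Z_{a,\ell(a)}(x), \qquad
G^j_x = \sum_{a \,:\, \ell(a) \geq j} \Bigl( x_{a(j)} Z_{a,j-1}(x) - \binom{x_{a(j)}+1}{2}B^{-j} \Bigr).
\]
With $Q = 9n^2pB^2$, the objectives are
\[
F^j_x = H_x + Q\,G^j_x \quad (j \in [p]), \qquad F^{p+i}_x = H_x + g_i(x)B^{2-p} \quad (i \in [r]).
\]
The last objective is any one that ranks $x$ above $y$ whenever $\sum_i g_i(x) < \sum_i g_i(y)$.

The instance is affine, and its pattern consists of integers between $0$ and $B + QB$. At $\xi = 0$ we have $|H_x| \leq nB$ and $|G^j_x| \leq 2nB$. So all entries and offsets are bounded by $K = 20n^3pB^3$.

\begin{claim}
$D_{1/2} = 1$.
\end{claim}
\begin{proof}
Column $a$ of $M_x$ has the entry $x_a + Qx_{a(j)}$ in each row $j \leq \ell(a)$, and the entry $x_a$ in every other row. Given $x \neq y$, choose a node $a$ of least height with $x_a \neq y_a$. Then $x$ and $y$ agree at the children of $a$, so every entry in column $a$ of $M_x - M_y$ equals $x_a - y_a$. Hence $\|u(M_x - M_y)\| \geq 1$ for all $u \in U$.
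\end{proof}

Let $\theta = 1/(4np)$. Call $\xi \in [0,1]^n$ \emph{good} if, for all $a$ and all $j \in [p]$, the distance from $\xi_a$ to $B^{-j}\Z$ is at least $\theta B^{-j}$. Uniform data are good with probability at least $1 - 2\theta np = 1/2$. Call a solution \emph{correct} if all of its guesses are right. The root coordinates are unconstrained, so there are $B^{(p-2)r}$ correct solutions. Since $K = O_d(B^3)$, the next claim proves Theorem~\ref{thm:lower}.

\begin{claim}
If $\xi$ is good, then every correct solution $x$ is Pareto optimal.
\end{claim}
\begin{proof}
First let $y$ be incorrect, and let $j$ be the first digit position at which it makes a wrong guess for some datum. We show that $F^j_y < F^j_x$.

Consider a node $a$ with $\ell(a) \geq j$. The remainder $Z = Z_{a,j-1}$ is the same for $x$ and~$y$. The summand for $a$ in $G^j$ is $f(e) = eZ - \binom{e+1}{2}B^{-j}$, where $e$ is the guess. Its increments are $f(e) - f(e-1) = Z - eB^{-j}$. Since $\xi$ is good, these are at least $\theta B^{-j}$ when $e$ is at most the true digit, and at most $-\theta B^{-j}$ when $e$ is larger. So the true digit maximizes $f$, and any other guess loses at least $\theta B^{-j}$. Thus $G^j_y \leq G^j_x - \theta B^{-j}$.

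Next we compare $H_y$ with~$H_x$. A node of height at most $j-2$ is not a root, and its summand involves only guesses at positions before~$j$. It therefore contributes equally to both. For every other node $a$, both solutions guess the first $j-1$ digits of $\xi_a$ correctly, so $|Z_{a,\ell(a)}| \leq B^{1-j}$ for both. Hence $|H_y - H_x| \leq 2nB^{2-j}$, and
\[
F^j_y - F^j_x \leq (2nB^2 - Q\theta)B^{-j} < 0 .
\]

Now let $y \neq x$ be correct. Then $H_x$ and $H_y$ differ only in the summands for the roots. For each of the two solutions, these summands add up to a number in $[0,nB^{1-p})$. So $|H_y - H_x| < B^{2-p}$. If $y$ dominated $x$, then objective $p+i$ would force $g_i(y) \geq g_i(x)$ for each~$i$. At least one of these inequalities would be strict, since $y \neq x$. But then the last objective ranks $x$ above $y$, a contradiction.
\end{proof}

\section{Applications}

In this section $F_x$ is the negative of the cost vector of~$x$.

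\subsection{Scheduling}

\begin{proof}[Proof of Corollary~\ref{cor:sched}]
The costs are linear in the processing times, and the instance is $n^2K$-regular. Fix $u \in U$, and give job $j$ the weight $\sum_i u_i w^i_j$, which is at least~$1$. In the corresponding weighted sum of the costs of an order $x$, the coefficient $\kappa_a(x)$ of $\xi_a$ is the total weight of job $a$ and the jobs after it.

If $x \neq y$, there are jobs $a$ and $b$ such that $a$ precedes $b$ in $x$ and follows it in~$y$. Then $\kappa_a(x) - \kappa_b(x) \geq 1$ and $\kappa_a(y) - \kappa_b(y) \leq -1$, so $\|\kappa(x) - \kappa(y)\| \geq 1$. Thus $D_{1/2} = 1$, and the Main Theorem applies.
\end{proof}

\subsection{Euclidean problems}

Two new issues arise here. The rigid sets depend on the data, and distance is not differentiable where two points meet. We first treat a smoothed distance function and then pass to the true one.

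\begin{proof}[Proof of Corollary~\ref{cor:euclid}]
Write $p_1,\dots,p_n$ for the points and $|\cdot|$ for the Euclidean norm. Set
\[
\sigma = \frac{1}{8\phi n^{2\Delta+3}}, \qquad \delta = \frac{(2n^{10})^{-8\Delta^2}}{100\phi^2}, \qquad L = \frac{3n^2K}{\sigma}.
\]
Let $\psi(z) = |z|$ for $|z| \geq \sigma$, and $\psi(z) = (|z|^2 + \sigma^2)/(2\sigma)$ otherwise. Its gradient $\nabla\psi(z) = z/\max(|z|,\sigma)$ is $(1/\sigma)$-Lipschitz. In the \emph{modified} instance, the edge $ab$ has length $\psi(p_a - p_b)$. This instance is $L$-regular.

\medskip\noindent\emph{Step 1: rigid sets of the modified instance are small.}
We need one geometric fact. For any disk of radius $\rho \leq 1$, the set of $z$ with $|z| \leq 3$ for which $\nabla\psi(z)$ lies in the disk has area at most $10\pi\rho$. Indeed, the part with $|z| < \sigma$ has area at most $\pi\sigma^2\rho^2$, and the rest lies in a sector of radius $3$ and angle at most~$2\pi\rho$.

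The difference of two solutions is a graph with signs on its edges and maximum degree at most~$2\Delta$. Fix such a signed graph, with $e \geq 1$ edges, and fix $u \in U$. Call the graph \emph{$u$-flat} if the gradient of its signed, $u$-weighted cost has all entries at most $2\delta$ in absolute value.

Choosing edges greedily, we find an induced matching $a_1b_1, a_2b_2, \dots$ in the graph with at least $e/(8\Delta^2)$ edges. Fix all the points except $p_{b_1}, p_{b_2}, \dots$. Because the matching is induced, the gradient with respect to $p_{a_i}$ is a fixed vector plus $\pm w\nabla\psi(p_{a_i} - p_{b_i})$ for some $w \geq 1$. Apply the geometric fact with $\rho = 2\sqrt{2}\,\delta$. It shows that both entries of this gradient are at most $2\delta$ in absolute value with probability at most $100\phi^2\delta$. These events are independent for different~$i$. So the graph is $u$-flat with probability at most
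\[
(100\phi^2\delta)^{e/(8\Delta^2)} = (2n^{10})^{-e}.
\]

There are at most $n^{2e}$ signed graphs with at most $e$ edges. Let $\boldsymbol{e}(u)$ be the largest number of edges in a $u$-flat signed graph of maximum degree at most $2\Delta$, counting the empty graph as flat. Then
\[
\Ex\bigl[n^{8\boldsymbol{e}(u)}\bigr] \leq 1 + \sum_{e \geq 1} n^{8e} \cdot n^{2e} \cdot (2n^{10})^{-e} = 2 .
\]
As in Proposition~\ref{prop:tied}, choose $U' \subseteq U$ of size at most $(1 + 2dL/\delta)^d$ such that every point of $U$ is within $\ell_1$-distance $\delta/(2L)$ of~$U'$. For any $\delta$-rigid set there is a single $u \in U'$ for which all differences of its members are $u$-flat. Such a set has at most $n^{2\boldsymbol{e}(u)}$ members. Hence $\Ex[\bD_\delta^4] \leq 2|U'|$.

Let $\PO'$ be the Pareto set of the modified instance. By the Cauchy--Schwarz inequality and the Main Theorem with $c = 4$,
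\begin{equation}\label{eqn:modified}
\Ex\bigl[|\PO'|^2\bigr]^{1/2} \leq \Ex[\bN_\delta^4]^{1/4}\,\Ex[\bD_\delta^4]^{1/4} \leq Y, \qquad\text{where } Y = (2dn\phi K)^{O(\Delta^2d^2)}.
\end{equation}
The same $Y$ works for every fixed subfamily of~$\calS$.

\medskip\noindent\emph{Step 2: the true distances.}
Let $\boldsymbol{X} \subseteq [n]$ index the points that lie within $\sigma$ of another point. If $\boldsymbol{X} = X$, then $X$ is spanned by a rooted forest with at least $|X|/2$ edges, all of length at most~$\sigma$. There are at most $n^{|X|}$ rooted forests on~$X$. Fix one, and reveal parents before children. Each child lands within $\sigma$ of its parent with probability at most $\pi\phi^2\sigma^2 \leq (2\phi\sigma)^2$. So
\[
\Pr[\boldsymbol{X} = X] \leq (2n\phi\sigma)^{|X|} = (2n^{\Delta+1})^{-2|X|}.
\]

For each fixed $X$, partition $\calS$ according to the subgraph that a solution induces on~$X$. There are at most $n^{\Delta|X|}$ parts. When $\boldsymbol{X} = X$, the true and modified objective vectors differ by the same amount for all solutions in a part. So a true Pareto optimum is also Pareto optimal within its part for the modified objectives. Applying Cauchy--Schwarz and~\eqref{eqn:modified} to each part,
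\[
\Ex\bigl[|\PO|\bigr] \leq \sum_{X \subseteq [n]} n^{\Delta|X|}\,\Pr[\boldsymbol{X} = X]^{1/2}\,Y \leq Y\sum_{j \geq 0} n^j \cdot n^{\Delta j} \cdot (2n^{\Delta+1})^{-j} = 2Y. \qedhere
\]
\end{proof}

\section{Conclusion}

Several questions are left open. The instances of Theorem~\ref{thm:lower} use large coefficients. For integer patterns with bounded entries and $D_0 = 1$, we do not know whether the exponent of $n$ can be made linear in $d$, or even equal to the $2d$ of Moitra and O'Donnell. Our characterization lets the adversary choose offsets; a version without offsets would have to include the theorem of Brunsch and R\"oglin on coefficients fixed at zero. Finally, we would like to remove the degree bound from Corollary~\ref{cor:euclid}, so that it covers arbitrary spanning trees and facility location.

\begin{thebibliography}{BGRR14}

\bibitem[BGRR14]{BGRR14}
Tobias Brunsch, Navin Goyal, Luis Rademacher, and Heiko R\"oglin.
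\newblock Lower bounds for the average and smoothed number of Pareto-optima.
\newblock {\em Theory of Computing}, 10(10):237--256, 2014.

\bibitem[BR15]{BR15}
Tobias Brunsch and Heiko R\"oglin.
\newblock Improved smoothed analysis of multiobjective optimization.
\newblock {\em Journal of the ACM}, 62(1), 2015. arXiv:1111.1546.

\bibitem[BRV07]{BRV07}
Ren\'e Beier, Heiko R\"oglin, and Berthold V\"ocking.
\newblock The smoothed number of Pareto optimal solutions in bicriteria integer optimization.
\newblock In {\em Proceedings of IPCO}, pages 53--67, 2007.

\bibitem[BV04]{BV04}
Ren\'e Beier and Berthold V\"ocking.
\newblock Random knapsack in expected polynomial time.
\newblock {\em Journal of Computer and System Sciences}, 69(3):306--329, 2004.

\bibitem[BV06]{BV06}
Ren\'e Beier and Berthold V\"ocking.
\newblock Typical properties of winners and losers in discrete optimization.
\newblock {\em SIAM Journal on Computing}, 35(4):855--881, 2006.

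\bibitem[ERV14]{ERV14}
Matthias Englert, Heiko R\"oglin, and Berthold V\"ocking.
\newblock Worst case and probabilistic analysis of the 2-Opt algorithm for the TSP.
\newblock {\em Algorithmica}, 68(1):190--264, 2014.

\bibitem[Fri26]{Fri26}
Michael~P. Friedlander.
\newblock Smoothed analysis of stability radii over 0/1 polytopes.
\newblock arXiv:2611.01584, 2026.

\bibitem[Gut15]{Gut15}
Larry Guth.
\newblock A short proof of the multilinear Kakeya inequality.
\newblock {\em Mathematical Proceedings of the Cambridge Philosophical Society}, 158(1):147--153, 2015.

\bibitem[MO12]{MO12}
Ankur Moitra and Ryan O'Donnell.
\newblock Pareto optimal solutions for smoothed analysts.
\newblock {\em SIAM Journal on Computing}, 41(5):1266--1284, 2012. arXiv:1011.2249.

\bibitem[MVV87]{MVV87}
Ketan Mulmuley, Umesh Vazirani, and Vijay Vazirani.
\newblock Matching is as easy as matrix inversion.
\newblock {\em Combinatorica}, 7(1):105--113, 1987.

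\bibitem[R\"og20]{Rog20}
Heiko R\"oglin.
\newblock Smoothed analysis of Pareto curves in multiobjective optimization.
\newblock arXiv:2010.11064, 2020.

\bibitem[RT09]{RT09}
Heiko R\"oglin and Shang-Hua Teng.
\newblock Smoothed analysis of multiobjective optimization.
\newblock In {\em Proceedings of FOCS}, pages 681--690, 2009.

\bibitem[ST04]{ST04}
Daniel Spielman and Shang-Hua Teng.
\newblock Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time.
\newblock {\em Journal of the ACM}, 51(3):385--463, 2004.

\end{thebibliography}

\end{document}
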